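# Implicit Intermediate Supervision at Near-Optimal Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard task can become learnable by gradient descent when the training data also contains a related easy task. The basic example mixes the parity of a hidden subset of $n$ bits with a fraction $p$ of examples labeled by the sum of those bits. The existing guarantee for this mixture takes $O(n^7/\epsilon^2)$ SGD steps with batches of size $O(n^8/(\epsilon p^2))$. We show that the same architecture reaches loss $\epsilon$ from $\tilde O(n/p+n/\epsilon)$ examples in total, with batch size one and width $\tilde O(\sqrt n)$. The parity may be replaced by any unknown bounded function of the sum. We also prove that every one-pass learner with $o(n^2/\log n)$ bits of memory needs $\Omega(n/p)$ examples, unless $p$ is exponentially small. This covers every finite-precision one-pass method for training our network. At constant accuracy, our sample size is therefore optimal among such learners up to one factor of $\log n$.

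## 1 Introduction

Chain-of-thought data tells a model how to break a problem into steps. A mixture of tasks contains no such instructions, but it can have a similar effect, because features learned for an easy task become available to a hard one. The paper *Implicit Intermediate Supervision for Learning Complex Functions* (Anonymous; henceforth IIS) proves an instance of this effect. Its Theorem 1 shows that SGD learns a parity of $n/2$ hidden bits when a fraction $p$ of the examples reveal their sum.

That theorem uses width $n\log(n/\delta)$ and $O(n^{15}/(\epsilon^3p^2))$ examples. If the large batch is used only in the first step, the count is still of order $n^8/(\epsilon p^2)+n^7/\epsilon^2$. The factor $1/p^2$ means that the required number of *easy* examples grows as they become rarer, since the hard examples add noise to the gradient.

We show that this interference can be removed. The network can learn the hidden subset from $O(n\log n)$ easy examples, however many hard examples are interleaved with them. Conversely, a learner with limited memory needs $\Omega(n)$ easy examples, even if it also sees exponentially many hard ones.

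### 1.1 Contributions

1. We reduce the total sample size to $\tilde O(n/p+n/\epsilon)$, the batch size to one, and the width to $\tilde O(\sqrt n)$ (Theorem 1).
2. One initialization and one schedule work for every hidden subset of size at least four and every bounded function of its sum.
3. We prove an unconditional $\Omega(n/p)$ lower bound for memory-bounded learners (Theorem 3). It does not assume noisy gradients or large batches.
4. We show that this lower bound is attained in its model, and that our width is optimal up to a constant at constant accuracy (Proposition 4).

### 1.2 Related Work

**Learning Parities with Additional Structure.** The closest work is IIS, and we know of no later improvement for its mixture. Like Daniely & Malach (2020) and Barak et al. (2022), it finds the hidden subset with one large-batch gradient step. Abbe et al. (2023) obtain a sample size nearly linear in $n/p$ for a different mixture, in which the easy examples have sparse inputs. That result concerns parities of constant degree and presents the easy examples first. Wies et al. (2023), Kim & Suzuki (2024) and Tsilivis et al. (2026) use explicit intermediate steps. Here the degree may be linear in $n$, the stream is unordered, and each example has one label.

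**Linear Regimes of Training.** Our first stage reduces to the randomized Kaczmarz method (Strohmer & Vershynin, 2009). Our last stage uses paired neurons with large output weights, as in lazy training (Chizat et al., 2019). Chaudhari & Moura (2026) observe that bias-only training is least squares on the activation patterns while those patterns stay fixed. We use the standard potential argument for online least squares (Cesa-Bianchi et al., 1996).

**Learning with Bounded Memory.** Raz (2016) proved that parity learning needs quadratic memory or exponentially many examples. Our proof adapts the stopping rules and high-moment potentials of Raz (2017) and Garg et al. (2018). Sharan et al. (2019) and OpenAI (2026) prove memory–sample bounds for noiseless Gaussian regression. Those results do not treat a Boolean secret observed through both sums and parities. Our Lemma 9 is a moment form of an anti-concentration theorem of Rao & Yehudayoff (2018).

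## 2 Theory

We first describe the data and the network, and then state the results. Proofs are in Appendix A. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

### 2.1 Data Distributions

Let $d=n+1$. An input is $x=(x_0,\dots,x_n)\in\{\pm1\}^d$, where $x_1,\dots,x_n$ are independent and uniform. Fix an unknown $w^*\in\{0,1\}^n$ with $|w^*|\ge4$ and an unknown function $h:\mathbb Z\to[-1,1]$. Write $s=\sum_{i=1}^n w_i^*x_i$. The mixture $\mathcal D$ has two components.

- **Sum task**, with probability $p$: $x_0=1$ and $y=s-n/2$.
- **Hard task**, with probability $1-p$: $x_0=-1$ and $y=h(s)$.

We assume $0<p\le1/2$, so that the easy task is the rarer one. The *Parity–Sum mixture* of IIS is the case $|w^*|=n/2$ with hard label $(-1)^{(|w^*|-s)/2}=\prod_{i:w_i^*=1}x_i$.

### 2.2 Network Architecture and Training

We use the network of IIS, with $k$ neurons and ReLU activation $\sigma$:
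$$g_\theta(x)=u^\top Wx+v^\top\sigma(Wx+b).$$
The loss is $L_{\mathcal D}(g)=\frac12\mathbb E(g(x)-y)^2$. Each step draws one fresh example and sets
$$\theta\leftarrow(1-\lambda_t)\theta-\eta_t\nabla_\theta\tfrac12(g_\theta(x)-y)^2 .$$
As in IIS, $\eta_t$ may be a vector, and so may $\lambda_t$. IIS allows layer-dependent weight decay in its text but omits it from its displayed update, so we give bounds both with and without it. The output $\bar\theta$ is the average of the iterates in the last training stage.

A *streaming learner with $S$ bits* reads the examples once and keeps one of $2^S$ states between them. Its transitions may be randomized, time-dependent and computationally unbounded. Its final state determines a predictor. This includes SGD with any batch size, loss or schedule, provided its parameters and accumulators fit in $S$ bits.

### 2.3 Results

**Theorem 1.** *Fix $\epsilon,\delta\in(0,1)$, and put $q=\log(10/\delta)$ and $\Lambda=\log(n/(\epsilon\delta))$. For a width $k=O(\sqrt{n\log(q/\epsilon)})$ there are an initialization and a schedule, depending only on $n,p,\epsilon,\delta$, with the following property. For every $w^*$ and $h$, SGD with batch size one returns $\bar\theta$ with $L_{\mathcal D}(g_{\bar\theta})\le\epsilon$, with probability at least $1-\delta$, after $T$ steps.*

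*(a) With one step size for each of $W,u,v,b$, and a single weight-decay step on $b$,*
$$T=O\!\left(\frac{n\Lambda}{p}+\frac{n\Lambda q^3}{\epsilon}\right).$$

*(b) With no weight decay,*
$$T=O\!\left(\frac{n\Lambda}{p}+\frac{n^2\Lambda^2q^2}{\epsilon}\right).$$

The main idea is an initialization under which the two tasks have exactly orthogonal gradients, although they share their neurons.

**Lemma 2.** *Start from the initialization of Appendix A.1 and train only $W$, for at most $T$ steps, with step sizes $\gamma_t/2$ where $0\le\gamma_t\le1/d$. There are vectors $a,c\in\mathbb R^d$, initially zero, such that:*

1. *The network computes $\langle a,x\rangle$ on Sum inputs and $\langle c,x\rangle$ on hard inputs.*
2. *A Sum example updates $a\leftarrow a-\gamma_t(\langle a,x\rangle-y)x$ and leaves $c$ unchanged. A hard example updates $c$ by the same rule and leaves $a$ unchanged.*
3. *All but two rows of $W$ differ from their initial values by the same fixed multiple of $a+c$.*

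Thus $a$ solves a noiseless regression problem and converges geometrically, which gives the term $n\Lambda/p$. The vector $c$ converges to the best linear predictor for the hard task. By symmetry, the slope of that predictor is also parallel to $w^*$, so the shared rows learn the hidden sum.

It remains to fit $h$ on the roughly $\sqrt n$ likely values of $s$. Training the output weights does this with ReLU features and gives (b). Training the biases does it with step features, whose squared norm is smaller by a factor of about $n$. This gives (a).

**Theorem 3.** *There is an absolute constant $c_1>0$ such that the following holds for all large even $n$. Draw $w^*$ uniformly among vectors of weight $n/2$. Suppose that a streaming learner with $S$ bits reads $T$ examples of the Parity–Sum mixture and achieves loss at most $1/8$ with probability at least $1/10$. Then*
$$T\ge\min\Big\{\frac{c_1n}{p},\,e^{n/100}\Big\}\quad\text{if } S\le\frac{n^2}{200\log n},$$
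$$T\ge\min\Big\{\frac{c_1n}{p\log n},\,e^{n/100}\Big\}\quad\text{if } S\le\frac{n^2}{400}.$$

Some memory restriction is necessary, since Gaussian elimination learns the parity from $O(n)$ hard examples with $O(n^2)$ bits.

For fixed $\epsilon$ and $\delta$, the procedure of Theorem 1(a) runs in $O(n^{3/2}\log(n/p))$ bits (Appendix A.3). When $p\ge e^{-n^{1/3}}$, it therefore belongs to the class covered by the first bound. It uses $O(n\log n/p)$ examples, and every member of that class needs $\Omega(n/p)$.

**Proposition 4.** *For the Parity–Sum mixture:*

*(i) A streaming learner with $O(n\log n)$ bits recovers $w^*$ from $O(n/p)$ examples with probability at least $9/10$.*

*(ii) Every network $g_\theta$ with loss at most $1/8$ has width $k\ge\sqrt{n/72}$.*

## 3 Discussion

For memory between $Cn\log n$ and $n^2/(200\log n)$ bits, where $C$ is a large constant, the Parity–Sum mixture has streaming sample complexity $\Theta(n/p)$ unless $p$ is exponentially small. SGD attains this up to a logarithm without sorting or discarding examples.

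Three limitations remain. As in IIS, the initialization is designed for the analysis and the layers are trained in stages. We do not know whether SGD can avoid the factor $\log n$, since the learner in Proposition 4(i) rounds its estimates to $\{0,1\}^n$. Finally, we do not claim that the term $n/\epsilon$ is optimal when $\epsilon\ll p$.

## A Proofs

For a random vector $X$, write $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. Conditionally on either task, $\mathbb E\,xx^\top=I$. We use two known inequalities, valid for $r\ge2$.

- **Hypercontractivity** (O'Donnell, 2014, Chapter 9). On either task, $\|\langle w,x\rangle\|_{L^r}\le\sqrt{r-1}\,\|w\|$ for every $w\in\mathbb R^d$.
- **Uniform smoothness** (Huang et al., 2020, Proposition 4.3). If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_{L^r}^2\le\|X\|_{L^r}^2+(r-1)\|Y\|_{L^r}^2$.

### A.1 Initialization and the First Layer

Let $\alpha=c_0\epsilon/q$ for a small absolute constant $c_0$, and set
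$$D=\big\lceil4\sqrt{n\log(1/\alpha)}\big\rceil,\quad m=16(D+3),\quad \kappa=(2m+1)^{-1/2},\quad R=10(n^2+D+T).$$
Draw $\omega$ uniformly from $[0,1/8)$ and define thresholds
$$\tau_j=n/4-D-3+j/8+\omega,\qquad j=1,\dots,m.$$
Let $e_0$ be the basis vector of the task bit. The network has $k=2m+3$ neurons, initialized as follows, with $\varsigma\in\{\pm1\}$.

| Neuron | Row of $W$ | $b$ | $u$ | $v$ |
|---|---|---|---|---|
| threshold $(j,\varsigma)$ | $-\kappa Re_0$ | $-2\kappa(R+\tau_j)$ | $\kappa$ | $\varsigma V/\kappa$ |
| balancing | $2m\kappa Re_0$ | $0$ | $\kappa$ | $0$ |
| gate $\varsigma$ | $\varsigma Re_0/\sqrt2$ | $0$ | $-\varsigma/\sqrt2$ | $\varsigma\sqrt2$ |

For part (a), the scale $V\ge1$ is chosen in A.3. For part (b), we take $V=0$ and start the biases at half the listed values.

*Proof of Lemma 2.* We show by induction that, for some $z,z'\in\mathbb R^d$, each non-gate row has moved by $\kappa z$ and each gate row by $z'/\sqrt2$. We also show that $a=z+z'$ and $c=z-z'$ follow the stated updates.

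Put $a^*=(-n/2,w^*)$, so that $\|a^*\|\le n$. Since $\gamma_td\le1$, a Sum update does not increase $\|a-a^*\|$. A hard update increases $\|c\|^2$ by at most $\gamma_t(y^2-\langle c,x\rangle^2)\le\gamma_t$. After $t$ steps, therefore,
$$\|a\|\le2n,\qquad\|c\|^2\le t/d.\tag{1}$$
In particular, $|\langle z,x\rangle|$ and $|\langle z',x\rangle|$ are at most $n^2+T$ for every $x$.

By the choice of $R$, all threshold neurons are inactive in part (a). In part (b) they have $v=0$. In both cases each non-gate row has gradient $\kappa x$. The initial values of these rows cancel, so together they output $\langle z,x\rangle$.

Gate $\varsigma$ is active exactly when $x_0=\varsigma$. Its row has gradient $x_0x/\sqrt2$, and its output, including the skip connection, is $(\varsigma R+x_0\langle z',x\rangle)/2$. Hence
$$g_\theta(x)=\langle z+x_0z',x\rangle.$$
With $r=g_\theta(x)-y$, the next step subtracts $\gamma_trx/2$ from $z$ and $\gamma_trx_0x/2$ from $z'$. Adding and subtracting these two updates completes the induction. ∎

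Stages I and II train only $W$, with the following values of $\gamma_t$ and numbers of steps:
$$\text{I: }\ \gamma=\frac1d,\quad T_1=\Big\lceil\frac dp\log\frac{10n^2}{\alpha\delta}\Big\rceil;\qquad\text{II: }\ \gamma=\frac{\alpha}{2048\,dq^2},\quad T_2=\Big\lceil\frac4\gamma\log\frac{64T_1}{\alpha d}\Big\rceil.$$
Applying $A\log(1/p)\le A\log A+1/p$ with $A=q^3/\epsilon$ gives
$$T_1+T_2=O(n\Lambda/p+n\Lambda q^3/\epsilon).\tag{2}$$

Let $c^*=\mathbb E[yx\mid x_0=-1]$. Bessel's inequality gives $\|c^*\|\le1$.

**Lemma 5.** *After Stage II, with probability at least $1-\delta/5$,*
$$\|a-a^*\|^2\le\alpha\quad\text{and}\quad\|c-c^*\|^2\le\alpha.\tag{3}$$
*The vectors $a$ and $c$ are independent of $\omega$.*

*Proof.* Independence follows from Lemma 2. In Stage I, a Sum example decreases $\|a-a^*\|^2$ by $\langle a-a^*,x\rangle^2/d$. At the end of that stage,
$$\mathbb E\|a-a^*\|^2\le(1-p/d)^{T_1}n^2\le\alpha\delta/10.$$
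Stage II does not increase this distance, so the first bound fails with probability at most $\delta/10$.

Let $N_t=\|c-c^*\|_{L^q}^2$ after $t$ steps of Stage II. By (1), $N_0\le4T_1/d$. The conditional mean of the next error is $(1-\gamma(1-p))(c-c^*)$. By hypercontractivity, the residual on a hard example has $L^q$ norm at most $\sqrt q(\sqrt{N_t}+2)$. The centered update thus has $L^q$ norm at most $2\gamma\sqrt{dq}(\sqrt{N_t}+2)$. Uniform smoothness and $p\le1/2$ give
$$N_{t+1}\le(1-\gamma/2)N_t+8\gamma^2dq^2(N_t+4)\le(1-\gamma/4)N_t+32\gamma^2dq^2.$$
It follows that $N_{T_2}\le e^{-\gamma T_2/4}N_0+128\gamma dq^2\le\alpha/8$. By Markov's inequality, the second bound fails with probability at most $8^{-q/2}\le\delta/10$. ∎

### A.2 Fitting the Unknown Function

Condition on an outcome of Stages I and II that satisfies (3). Write $z(x)=\langle z,x\rangle$ and $Y=y-\langle z+x_0z',x\rangle$. Then $|Y|\le3\sqrt d$. Consider the *step features* and the *ReLU features*
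$$\phi_j(x)=\mathbf 1[x_0=-1]\,\mathbf 1[z(x)>\tau_j],\qquad\phi_j(x)=\mathbf 1[x_0=-1]\,\sigma(z(x)-\tau_j).$$
For either choice, let $r_\xi=\langle\xi,\phi\rangle-Y$.

**Lemma 6.** *For every $\omega$ and either choice of features, there is $\xi^*$ with $\|\xi^*\|^2=O(m)$, $\mathbb E\,r_{\xi^*}^2=O(\alpha)$, and $|r_{\xi^*}|=O(m)$ everywhere.*

*Proof.* By symmetry, $\langle c^*,x\rangle=\beta_0+\beta_1s$ on hard inputs, where $\beta_0^2+|w^*|\beta_1^2\le1$. In particular, $|\beta_1|\le1/2$. On these inputs, (3) gives
$$z(x)=z_s+\nu(x),\qquad z_s=\frac n4+\frac{\beta_0+(1+\beta_1)s}{2},\qquad\mathbb E[\nu^2\mid x_0=-1]\le\alpha.$$
Let $s$ range over all integers congruent to $|w^*|$ modulo $2$. Consecutive points $z_s$ are at least $1/2$ apart. Define
$$\rho(s)=h(s)-\beta_0-\beta_1s,\qquad\tilde\rho(s)=\rho(s)\min\{1,\sigma(2-2|s|/D)\}.$$
The function $\tilde\rho$ agrees with $\rho$ for $|s|\le D/2$ and vanishes for $|s|\ge D$. It satisfies $|\tilde\rho|\le2+D/2$ and, since $D\ge4$,
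$$|\tilde\rho(s+2)-\tilde\rho(s)|\le3+(2+D/2)\cdot4/D\le7.$$

Whenever this increment is nonzero, $z_s$ and $z_{s+2}$ are within $D+2$ of $n/4$. The interval $[z_s+\frac18,z_{s+2}-\frac18]$ then contains two consecutive thresholds $\tau_j,\tau_{j+1}$. Multiply the increment by the step $\mathbf 1[\,\cdot>\tau_j]$ or by the ramp $8(\sigma(\cdot-\tau_j)-\sigma(\cdot-\tau_{j+1}))$, according to the choice of features. Summing over $s$ gives a function $F$ whose coefficient vector satisfies $\|\xi^*\|^2=O(m)$.

The function $F$ equals $\tilde\rho(s)$ at distance less than $1/8$ from $z_s$, and it is monotone between consecutive points $z_s$. Therefore
$$|F(z_s+\nu)-\tilde\rho(s)|\le7(2|\nu|+1)\,\mathbf 1[|\nu|\ge1/8]\le70|\nu|.$$
On hard inputs,
$$r_{\xi^*}=\langle c-c^*,x\rangle+\big(F(z(x))-\tilde\rho(s)\big)+\big(\tilde\rho(s)-\rho(s)\big).$$
The first two terms have second moment $O(\alpha)$. By Cauchy–Schwarz, hypercontractivity and Hoeffding's inequality, the third has second moment at most
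$$\|\rho(s)\|_{L^4}^2\Pr[|s|>D/2]^{1/2}\le(1+\sqrt3)^2\sqrt2\,e^{-D^2/(16n)}\le12\alpha.$$
On Sum inputs, $r_{\xi^*}=\langle a-a^*,x\rangle$, which has second moment at most $\alpha$. Finally, $|r_{\xi^*}|\le3\sqrt d+2+D/2=O(m)$. ∎

**Lemma 7.** *Let $(\phi_t,Y_t)$, $t\le N$, be i.i.d. with $\|\phi_t\|^2\le1/\mu$. Suppose that $\|\xi^*\|^2\le\mu H$ and that $r_{\xi^*}^2\le H$ almost surely. Let $\xi_1=0$ and $\xi_{t+1}=\xi_t-\mu(\langle\xi_t,\phi_t\rangle-Y_t)\phi_t$. With probability at least $1-2e^{-q}$, the average $\bar\xi$ of $\xi_1,\dots,\xi_N$ satisfies*
$$\mathbb E\,r_{\bar\xi}^2\le18\big(q\,\mathbb E\,r_{\xi^*}^2+Hq^2/N\big).$$
*Moreover, $\|\xi_t\|^2\le\mu\sum_{i<t}Y_i^2$ always.*

*Proof.* Let $\Delta_t=\langle\xi_t-\xi^*,\phi_t\rangle$, and let $r_t^*$ be the residual of $\xi^*$ on example $t$. Expanding the update gives
$$\|\xi_{t+1}-\xi^*\|^2\le\|\xi_t-\xi^*\|^2-\mu\Delta_t^2+\mu(r_t^*)^2.\tag{4}$$
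The same inequality with $0$ in place of $\xi^*$ proves the last claim.

For adapted variables $X_t\in[0,U]$ with conditional means $\bar X_t$, each of the bounds
$$\sum X_t\le2\sum\bar X_t+Uq,\qquad\sum\bar X_t\le2\sum X_t+2Uq$$
fails with probability at most $e^{-q}$. This follows from Markov's inequality, because $\exp(\sum(X_t-2\bar X_t)/U)$ and $\exp(\sum(\bar X_t/2-X_t)/U)$ are supermartingales.

The first bound gives $\sum(r_t^*)^2\le2N\,\mathbb E\,r_{\xi^*}^2+Hq$. Now put $U=2N\,\mathbb E\,r_{\xi^*}^2+2Hq$. On this event, (4) gives $\sum\Delta_t^2\le U$ and $\|\xi_t-\xi^*\|^2\le\mu U$ for all $t$.

Apply the second bound to $X_t=\Delta_t^2\,\mathbf 1[\|\xi_t-\xi^*\|^2\le\mu U]\in[0,U]$. When both events hold, $\sum\mathbb E[\Delta_t^2\mid\xi_t]\le4Uq$. Jensen's inequality gives $\mathbb E\langle\bar\xi-\xi^*,\phi\rangle^2\le4Uq/N$. Hence $\mathbb E\,r_{\bar\xi}^2\le2\,\mathbb E\,r_{\xi^*}^2+8Uq/N$, which implies the claim. ∎

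### A.3 Proof of Theorem 1

*Part (a).* After Stage II, take one step with zero step size and weight decay $1/2$ on $b$. Stage III then trains only $b$, with step size $\mu\kappa^2/(2V^2)$, where $\mu=1/(m+1)$. By Lemma 6, the bounds on $\xi^*$ required in Lemma 7 hold for some $H=O(m^2)$. Stage III lasts $T_3$ steps, where
$$T_3=\lceil36Hq^2/\epsilon\rceil,\qquad\Theta=3\sqrt{dT_3},\qquad V=200\,T_3\Theta^3/(\alpha\delta).$$

Parametrize the threshold and gate biases as
$$b_{j,\varsigma}=-\kappa(R+\tau_j)+\frac{\varsigma\kappa\xi_j}{2V},\qquad b_\varsigma=\frac{\kappa\xi'_\varsigma}{\sqrt2V}.$$
Append the two coordinates $\xi'_\varsigma$ to $\xi$, and append the two features $\varsigma(\kappa/V)\mathbf 1[x_0=\varsigma]$ to the step features. Extend $\xi^*$ by zeros. We have $\|\phi\|^2\le m+1$, and initially $\xi=0$. The bias of the balancing neuron has zero gradient.

Suppose that $\|\xi\|\le\Theta$. Then the gates keep their activation pattern, and the threshold neurons remain inactive on Sum inputs. On a hard input, the ReLU units of pair $j$ output
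$$V\Big[\sigma\Big(z(x)-\tau_j+\frac{\xi_j}{2V}\Big)-\sigma\Big(z(x)-\tau_j-\frac{\xi_j}{2V}\Big)\Big].$$
Call $x$ *borderline* if $|z(x)-\tau_j|\le\Theta/V$ for some $j$. If $x$ is not borderline, this output equals $\xi_j\phi_j(x)$, so $g_\theta(x)-y=r_\xi$. The gradient step on $b$ then preserves the parametrization and is exactly $\xi\leftarrow\xi-\mu r_\xi\phi$. On a borderline input, only one pair deviates from this linear model, and it does so by at most $\Theta$.

The iterates of Lemma 7 satisfy $\|\xi_t\|\le\Theta$. By induction, Stage III coincides with that recursion whenever no training input is borderline.

Since $z$ is independent of $\omega$, each fixed input is borderline with probability at most $16\Theta/V$. So some training input is borderline with probability at most $16T_3\Theta/V\le\delta/10$. By Markov's inequality, the borderline inputs have total mass at most $\alpha/\Theta^2$, except with probability $\delta/10$.

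Outside these events and the failure events of Lemmas 5 and 7,
$$L_{\mathcal D}(g_{\bar\theta})\le\mathbb E\,r_{\bar\xi}^2+\alpha\le O(q\alpha)+\epsilon/2\le\epsilon,$$
provided $c_0$ is small enough. The failure probabilities add up to less than $\delta$. Finally, $T_3=O(n\Lambda q^2/\epsilon)$, and (2) gives the bound on $T$.

*Part (b).* Stage III trains only the weights $v_{j,+1}$, with step size $\mu/\kappa^2$. In the variables $\xi_j=\kappa v_{j,+1}$, this is the recursion of Lemma 7 with ReLU features.

Call a hard input *atypical* if $|z(x)-n/4|>C\sqrt{n\Lambda}$, where $C$ is a large constant. By (3) and Hoeffding's inequality, atypical inputs have mass $e^{-\Omega(C^2\Lambda)}$. On all other inputs, $\|\phi\|^2\le1/\mu$ for a suitable $\mu$ with $1/\mu=O(C^2mn\Lambda)$.

Replace $(\phi,Y)$ by $(0,0)$ on atypical inputs. Lemmas 6 and 7 then apply with $H=O(C^2m^2n\Lambda)$ and
$$T_3=\lceil36Hq^2/\epsilon\rceil=O(C^2n^2\Lambda^2q^2/\epsilon).$$
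By the last claim of Lemma 7, the residual of $\bar\xi$ on any input is at most a fixed polynomial in $Cn/(\epsilon\delta)$, and so is $T_3$. For a large absolute $C$, atypical inputs therefore add at most $\alpha$ to the loss, and none appears in Stage III except with probability $\delta/10$. The conclusion follows as in part (a). ∎

**Finite precision.** On the success event in part (a), all parameters, step sizes and reciprocals of training preactivations are bounded in absolute value by a polynomial in $P=n/(p\epsilon\delta)$. For a fixed activation pattern, each step is a non-expansive affine map of the layer being trained. Its coefficients are polynomials of bounded degree in the other parameters.

Now round all parameters to a grid of mesh $P^{-C}$, initially and after every step. While the activation patterns agree with the exact run, the errors accumulate additively within each of the three stages. Their total is at most $P^{O(1)-C}$. For a large constant $C$, induction shows that the patterns always agree, and the loss changes by at most $\epsilon$. Thus $O(\log P)$ bits per parameter suffice, which is $O(kn\log P)$ bits in total, including the running average.

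### A.4 Proof of Theorem 3

Notation in this subsection is local, and $x$ denotes $(x_1,\dots,x_n)$. Let $\Omega$ be the set of vectors in $\{0,1\}^n$ of weight $n/2$, so that $|\Omega|\ge2^n/(n+1)$. Let $\mathbb E_w$ denote the average over $\Omega$, and let $\chi_w(x)=\prod_{i:w_i=1}x_i$. The law $\pi$ of $\langle w,x\rangle$ is the same for every $w\in\Omega$. Set
$$\vartheta=e^{-n/10},\qquad K=e^{n/30}.$$
Take $r=n/(2\log n)$ for the first bound and $r=n/4$ for the second. In both cases $S\le nr/100$.

**Theorem 8** (Beckner, 1975). *Let $\ell\ge2$ and $1/\ell+1/\ell'=1$. For every $f:\{\pm1\}^n\to\mathbb C$, under the uniform measure,*
$$\Big\|\sum_{I\subseteq[n]}\big(\mathrm i\sqrt{\ell'-1}\big)^{|I|}\hat f(I)\prod_{j\in I}x_j\Big\|_{L^\ell}\le\|f\|_{L^{\ell'}}.$$

**Lemma 9.** *Let $\nu$ be a distribution on $\Omega$ with $\nu(w)\le e^{n/4}2^{-n}$ for all $w$, and let $s\equiv n/2\pmod 2$. For uniform $x$ and $r=n/(2\log n)$,*
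$$\big\|\nu\{w:\langle w,x\rangle=s\}\big\|_{L^r}\le5/\sqrt n.$$

*Proof.* Let $f\le e^{n/4}$ be the density of $2w-\mathbf 1$ on $\{\pm1\}^n$. For $0<|t|\le\pi/4$, define
$$\psi_t(x)=\mathbb E_{w\sim\nu}\,e^{\mathrm it\langle2w-\mathbf 1,x\rangle}=\cos^nt\sum_I(\mathrm i\tan t)^{|I|}\hat f(I)\prod_{j\in I}x_j.$$
Apply Theorem 8 with $\ell=1/\sin^2t$, for which $\ell'-1=\tan^2t$. Negative $t$ is handled by conjugation. Since $\|f\|_{L^{\ell'}}\le\|f\|_\infty^{1/\ell}$ and $\cos^nt\le e^{-n/(2\ell)}$, we obtain $\mathbb E|\psi_t|^\ell\le e^{-n/4}$. Because $|\psi_t|\le1$,
$$\|\psi_t\|_{L^r}\le e^{-n/(4\max\{r,\ell\})}\le n^{-1/2}+e^{-nt^2/\pi^2}.$$
The integer $\langle w,x\rangle-s$ is even, so Fourier inversion gives
$$\nu\{w:\langle w,x\rangle=s\}\le\frac2\pi\int_{-\pi/4}^{\pi/4}|\psi_t(x)|\,dt.$$
By Minkowski's inequality, the $L^r$ norm of the right side is at most $(1+2\sqrt\pi)/\sqrt n$. ∎

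Suppose that $T$ is smaller than the claimed bound. By averaging, we may fix the learner's random bits. Condition on all task bits and on the values $s_t$ revealed by the Sum examples. These are independent of $w^*$, which therefore remains uniform on $\Omega$.

Given $w^*=w$, the remaining observations $Z_t$ are independent. Let $J_t(Z_t,w)$ be the density of $Z_t$ with respect to the uniform law, and define a number $C_t$, as follows.

- At a parity step, $Z_t=(x,y)$ and $J_t=1+y\chi_w(x)$. Put $C_t=1+\vartheta$.
- At a Sum step, $Z_t=x$ and $J_t=\mathbf 1[\langle w,x\rangle=s_t]/\pi(s_t)$. Put $C_t=5/(\sqrt n\,\pi(s_t))$ for the first bound and $C_t=1/\pi(s_t)$ for the second.

In all cases $J_t\le2^n$. Also $C_t\ge1$, because $\max_s\pi(s)\le\sqrt{2/n}$.

**Lemma 10.** *For uniform $Z_t$ and every $f:\Omega\to[0,K]$,*
$$\big\|\mathbb E_w[f(w)J_t(Z_t,w)]\big\|_{L^r}\le C_t(\mathbb E_wf+\vartheta K).$$

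*Proof.* At a Sum step, the claim for the second bound is immediate. For the first, apply Lemma 9 to the distribution proportional to $f+\vartheta K$. Its point masses are at most $2/(\vartheta|\Omega|)\le e^{n/4}2^{-n}$.

At a parity step, let $F(x)=\mathbb E_w[f(w)\chi_w(x)]$. Then $|F|\le\mathbb E_wf$, and Parseval's identity gives $\mathbb E F^2\le K^2/|\Omega|$. Splitting according to whether $|F|>\vartheta K$ yields
$$\mathbb E(\mathbb E_wf+yF)^r\le(\mathbb E_wf+\vartheta K)^r\Big(1+\frac{2^r}{\vartheta^2|\Omega|}\Big).$$
For large $n$ the last factor is at most $1+\vartheta$, since $r\le n/4$. ∎

*Proof of Theorem 3.* Let $\Gamma=\prod_tC_t$. The entropy of $\pi$ is at most $\frac12\log\big(2\pi e(n/8+1/12)\big)\le\frac12\log(4n)$, by the usual bound for an integer variable of variance $n/8$. Hence $\mathbb E\log\Gamma$ is at most $T\vartheta+3pT$ for the first bound, and at most $T\vartheta+pT\log n$ for the second. With $c_1=10^{-4}$, Markov's inequality shows that $\Gamma\le e^{n/100}$ except with probability $1/20$. Fix a conditioning for which this holds.

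**A stopped run.** Let $M_t$ be the memory state after $t$ steps. Let $Q_t$ be its law in the *reference run*, where all $Z_t$ are independent and uniform. States with $Q_t(v)=0$ are never reached, and we ignore them. Starting from $L_0=1$, define in the reference run
$$\tilde L_t(v,w)=\mathbb E\big[L_{t-1}(M_{t-1},w)J_t(Z_t,w)\mid M_t=v\big],\qquad L_t=\tilde L_t\,\mathbf 1[\tilde L_t\le K].$$
Stop the true run at the first $t$ with $\tilde L_t(M_t,w^*)>K$. By induction, $Q_t(v)\tilde L_t(v,w)$ is the probability, given $w^*=w$, of reaching $v$ at time $t$ without having stopped earlier.

**A moment bound.** Fix $f:\Omega\to[0,1]$. Conditional Jensen, Lemma 10 applied given $M_{t-1}$, and Minkowski's inequality show that, in the reference run,
$$\big\|\mathbb E_w[\tilde L_t(M_t,w)f(w)]\big\|_{L^r}\le C_t\Big(\big\|\mathbb E_w[L_{t-1}(M_{t-1},w)f(w)]\big\|_{L^r}+\vartheta K\Big).$$
Iterate this using $L_t\le\tilde L_t$, and keep only the contribution of a single state $v$:
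$$Q_t(v)^{1/r}\,\mathbb E_w[\tilde L_t(v,w)f(w)]\le\Gamma(\mathbb E_wf+T\vartheta K).\tag{5}$$

**Stopping is unlikely.** Fix $t$ and $v$. Take $f(w)=\mathbf 1[\tilde L_t(v,w)>K]$, and let $A=\mathbb E_w[\tilde L_t(v,w)f(w)]$. The probability of stopping at $(t,v)$ is $Q_t(v)A$, and $\mathbb E_wf\le A/K$.

If $Q_t(v)^{1/r}\ge2\Gamma/K$, then (5) gives $A\le T\vartheta K^2$. Otherwise $Q_t(v)\le e^{-nr/50}$, and we use $A\le2^nK$. Summing over all times and states, the probability of stopping is at most
$$T^2\vartheta K^2+T\,2^Se^{-nr/50}\,2^nK\le e^{-n/75}+e^{n-nr/100}=o(1).$$

**An unstopped run rarely succeeds.** Since $p\le1/2$, loss at most $1/8$ implies $\mathbb E(g-\chi_w)^2\le1/2$ on the hard task. This forces $g\ne0$ and $(\mathbb E\,g\chi_w)^2\ge\frac12\mathbb E\,g^2$. By Parseval's identity, each final state therefore succeeds for at most two vectors $w$. Since $L_T\le K$, the probability of succeeding without stopping is at most $2K/|\Omega|=o(1)$.

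The total success probability is at most $1/20+o(1)<1/10$, a contradiction. ∎

### A.5 Proof of Proposition 4

(i) Start from $\hat w=0$ and let $K_j=n4^{-j}$. Suppose that $\hat w\in\{0,1\}^n$ has at most $K_j$ wrong coordinates at the start of round $j\ge0$. Average $\langle w^*-\hat w,x\rangle x$, which can be computed from the label, over $N_j=\lceil C(j+1)K_j\rceil$ fresh Sum examples. Add the result to $\hat w$, and round each coordinate to $\{0,1\}$.

Before rounding, the error in each coordinate is $1/N_j$ times a sum of at most $N_jK_j$ independent signs. For a large constant $C$, the coordinate is therefore rounded incorrectly with probability at most $2e^{-N_j/(8K_j)}\le8^{-j-1}/20$. By Markov's inequality, more than $K_{j+1}$ errors remain with probability at most $2^{-j-1}/20$.

Stop when $K_j<1$. The total failure probability is at most $1/20$, and $\sum_jN_j=O(n)$. With probability at least $19/20$, that many Sum examples arrive within $O(n/p)$ steps. The counters occupy $O(n\log n)$ bits.

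(ii) We use the classical edge-cutting argument (cf. O'Neil, 1971). Choose a random hard input and two random distinct relevant coordinates, and consider the square they span. A threshold function of $n/2$ bits has total influence at most $\sqrt{n/2}$ (O'Donnell, 2014). A given neuron thus changes its activation along a given edge of the square with probability at most $\sqrt{2/n}$.

Three edges connect the square, so $g_\theta$ is affine on it with probability at least $1-3k\sqrt{2/n}$. On such a square the parity is orthogonal to $g_\theta$, and the mean squared error is at least $1$. Loss at most $1/8$ therefore requires $1-3k\sqrt{2/n}\le1/2$, that is, $k\ge\sqrt{n/72}$. ∎
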